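# THE PRICE OF EFFICIENCY AND CONFIDENCE IN NOISY COMPUTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy decision tree computes a Boolean function of $N$ variables from queries that are answered wrongly with a fixed constant probability. The optimal trees of Feige, Raghavan, Peleg and Upfal for symmetric functions run in polynomial time, and lowering their error from $1/3$ to $Q$ costs, up to constant factors, only an additive $N\log(1/Q)$. We determine how far these two properties extend to general total functions.

For any fixed rational noise rate, we construct a polynomial-time computable function of noisy depth $O(N)$ that has no polynomial-time noisy trees of depth $o(N\log N)$, unless BPP = PSPACE. Conversely, if BPP = PSPACE, every polynomial-time computable function has polynomial-time trees of asymptotically optimal depth at constant error. Unconditionally, we find all the ways, up to constant factors, in which the depth of a function of sensitivity $\Omega(N)$ can depend on $Q$. The additive rule can fail by a factor $\Theta(\sqrt{\log N})$, and never by more.

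**Key words.** noisy computation, decision trees, error reduction, interactive proofs, lower bounds

**AMS subject classifications.** 68Q17, 68Q15, 68M15

## 1. Introduction.

An algorithm whose queries are sometimes answered wrongly can protect itself by repeating each query a logarithmic number of times. Feige, Raghavan, Peleg and Upfal [9] showed that this is often wasteful, and found the optimal number of queries for every symmetric Boolean function.

Their algorithms have two further virtues. First, as they emphasize, each query can be chosen in polynomial time, although the tree may be exponentially large. Second, confidence is cheap: the cost of a small error probability is added to the cost of constant error, whereas majority voting would multiply it. One might hope that a theory of general functions, which they ask for, would keep both virtues. This paper determines the extent to which it can.

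### 1.1. Model.

A *noisy Boolean decision tree* queries variables $x_1,\dots,x_N$ and may toss coins. Fix $p\in(1/2,1)$. Against the *static adversary*, each answer is independently correct with probability exactly $p$. A *dynamic adversary* may raise this probability separately at each node. The adversary is static unless we say otherwise.

A tree computes $f$ with *tolerance* $Q$ if it errs with probability at most $Q$ on every input. Let $D_{N,Q}(f)$ be the least depth of such a tree. All Boolean functions in this paper are total. The *sensitivity* of $f$ is the maximum, over inputs, of the number of single-variable changes that change $f$. Logarithms are to base 2, $N$ is sufficiently large, and implied constants may depend on $p$.

A family of noisy trees, one for each $N$, is *polynomial-time* if a probabilistic polynomial-time machine, given $1^N$, makes its queries and produces its output. It is *succinct* if the same holds for a machine with polynomial advice.

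We use the following facts from [9], for $Q\le1/3$.

- Majority voting reads a variable with error $Q$ in $O(\log(1/Q))$ queries. Hence $D_{N,Q}(f)=O(N\log(N/Q))$ for every $f$.
- OR has deterministic noisy trees of depth $O(N\log(1/Q))$ [9, Thm. 2.7].
- Distinguishing an input from $\Omega(N)$ of its Hamming neighbors takes depth $\Omega(N\log(1/Q))$ [9, proof of Thm. 2.1].

The two upper bounds also hold against a dynamic adversary.

### 1.2. Related previous work.

For every nonconstant symmetric function, the bounds of [9] satisfy the *additive rule*
$$D_{N,Q}(f)=\Theta\big(D_{N,1/3}(f)+N\log(1/Q)\big).$$
The bound $O(N\log(k/Q))$ of Kenyon and King [15] for $k$-DNF has the same additive form. Reischuk and Schmeltz [18] and Evans and Pippenger [8] proved $\Omega(N\log N)$ lower bounds for almost all functions. Gu, Li and Xu [12] extended this to all functions of total influence $\Omega(N)$ and found the leading constant for threshold functions; see also [13]. These lower bounds ignore running time. We know of no earlier lower bound showing that efficient noisy trees must pay for noise where inefficient ones need not, and of no earlier function whose depth exceeds the additive rule.

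Without noise, Impagliazzo and Naor [14] related uniform decision trees to questions about polynomial time. Ambainis et al. [3] and Blais and Brody [4] constructed total functions for which error reduction is expensive. These phenomena occur below $N$ queries, since $N$ exact queries reveal the input. Ours occur between $N$ and $N\log N$, where the entire cost is due to noise.

Our construction borrows several ideas.

- Making a promise problem total by storing a certificate at the address of its answer is the cheat sheet method of Aaronson, Ben-David and Kothari [1].
- We hide strings by coset coding [17], using the code of [2].
- Tables that open only to a reader who knows a secret appear in the locking schemes of Kilian, Petrank and Tardos [16].
- In §4 we combine IP = PSPACE [19], [20] with small-space verification [7], random vertex names [6], and secret sharing along sets with small intersections, in the spirit of [11].

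### 1.3. Results.

For efficiency we prove the following, assuming that $p$ is rational (in §4).

(1) There is a polynomial-time computable $f$ with $D_{N,Q}(f)=\Theta(N\log(1/Q))$, as for OR. Unless BPP = PSPACE, every polynomial-time family of trees computing $f$ with tolerance $1/3$ has depth $\Omega(N\log N)$ for infinitely many $N$.

(2) Every polynomial-time computable $f$ has polynomial-time trees of tolerance $1/3$ and depth $O(D_{N,1/3}(f))$ if and only if BPP = PSPACE. The same statement for succinct trees is equivalent to PSPACE $\subseteq$ P/poly.

The lower bound in (1) is the largest possible, since one can always read the whole input. By (2), the assumption in (1) cannot be weakened.

For error reduction our results are unconditional (in §3). Call $\varphi:[1,\infty)\to\mathbb R$ a *profile* if $\varphi(t)$ is nondecreasing, $\varphi(t)/t$ is nonincreasing, and $t\le\varphi(t)\le t+\log N$.

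(3) Up to constant factors, the maps $Q\mapsto D_{N,Q}(f)$ on $(0,1/3]$ that arise from functions of sensitivity $\Omega(N)$ are exactly the maps $N\varphi(\log(1/Q))$, where $\varphi$ is a profile.

(4) The maximum over $f$ and $Q\le1/3$ of $D_{N,Q}(f)/(D_{N,1/3}(f)+N\log(1/Q))$ is $\Theta(\sqrt{\log N})$.

Both groups of results rest on Theorem 2.1. It turns a noise-free search problem with an arbitrary promise into a total Boolean function whose noisy depth is known, up to constant factors, for every $Q\le 1/3$.

## 2. From search problems to total functions.

Put $J=\lceil\log N\rceil$. A *lock* consists of positive integers $M,\ell\le N^{0.1}$ and a nonempty set $\Lambda$ of triples $(u,j,\pi)$. Here $u$ is a string of $M$ *symbols* of $\ell$ bits each, $j\in\mathbb Z_J$, and $\pi\in\{0,1\}^\ell$. If $(u,j,\pi)\in\Lambda$, we call $j$ a *key* of $u$, with *certificate* $\pi$.

A *$\rho$-finder* is a randomized algorithm that, on every $u$, adaptively reads at most $\rho M$ symbols without noise and outputs a list of at most $\rho J$ elements of $\mathbb Z_J$. It has *error* $Q$ if, whenever $j$ is a key of $u$, it lists $j$ with probability at least $1-Q$. Let $\rho_Q(\Lambda)$ be the least $\rho$ for which such a finder exists. Then $1/J\le\rho_Q\le1$. Taking the union of $r$ independent runs turns a $\rho$-finder of error $Q$ into an $r\rho$-finder of error $Q^r$.

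To define the function associated with $\Lambda$, we need a standard code [2]. For $s\ge16\ell^2$ there is an explicit binary $\ell\times s$ matrix $H$ in which every nonempty sum of rows has weight at least $s/8$. To construct it, take a power of two $q$ with $2\ell\le q<4\ell$. Index columns by $(\alpha,\alpha')\in GF(q)^2$, and let the entry in row $i$, $0\le i<\ell$, be the inner product modulo 2 of the bit vectors $\alpha^i$ and $\alpha'$. A nonzero polynomial of degree less than $\ell$ has at most $q/2$ roots, so every nonempty sum of rows has weight at least $q^2/4$. Repeat each column $\lfloor s/q^2\rfloor$ times, and pad with zero columns.

We call $Hx$ the *content* of $x\in\{0,1\}^s$.

Divide the $N$ variables into $M$ *blocks* of size $\lfloor N/2M\rfloor$ and $J$ *cells* of size $\lfloor N/2J\rfloor$, ignoring the remainder. Each block has an $\ell$-bit content, and these contents form a string $u$.

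A *sheet* is a pair $(S,\pi)$, where $S$ is a set of at most $N^{0.4}$ block variables and $\pi\in\{0,1\}^\ell$. Encode sheets in the natural way as nonzero strings of length $\ell'=O(N^{0.4}\log N)$. Each cell has an $\ell'$-bit content, defined by the matrix with $\ell'$ rows. Both blocks and cells are large enough for their matrices to exist.

Define $f_\Lambda(x)=1$ if and only if, for some $j$, the content of cell $j$ is a sheet $(S,\pi)$ such that

- $S$ is exactly the set of block variables equal to 1, and
- $(u,j,\pi)\in\Lambda$.

If the parameters and membership in $\Lambda$ are computable in time polynomial in $N$, then so is $f_\Lambda$.

**THEOREM 2.1.** *For every lock $\Lambda$, the function $f_\Lambda$ has sensitivity at least $N/4$, and for every $0<Q\le1/3$,*
$$D_{N,Q}(f_\Lambda)=\Theta\big(N\log(1/Q)+\rho_Q(\Lambda)\,N\log N\big).$$
*The upper bound holds against a dynamic adversary. If $\rho_Q$ is attained by a deterministic finder, it holds for a deterministic tree.*

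We first describe the idea. Learning anything about the content of a block or cell costs a logarithmic number of queries per variable. Checking a claimed description of all the blocks, on the other hand, is a single OR computation. A tree can therefore afford to verify a sheet, and its only difficulty is to find one. To do so it must act as a finder.

*Proof of Theorem 2.1.* We begin with the upper bound. Take a $2\rho_Q$-finder of error $Q^2\le Q/2$. A deterministic finder has error 0 and can be used as it is. To *read* a variable, determine it by majority voting with error $Q/4N$, and remember the result.

Run the finder, reading a whole block whenever it asks for a symbol. Read the cells that it lists, and then read all the variables named in the sheets they contain. Compute the OR of the unread block variables with tolerance $Q/4$. If it is 1, reject. Otherwise all block variables are known; accept if and only if some listed cell satisfies the definition of $f_\Lambda$.

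Except with probability $Q/2$, all readings and the OR are correct. In that case the tree never accepts wrongly, and it accepts a 1-input whenever the finder lists the relevant key. It reads at most $2\rho_QN+JN^{0.4}=O(\rho_QN)$ variables. Its depth is thus $O(\rho_QN\log(N/Q)+N\log(1/Q))$, as required.

For the lower bound, set
$$\lambda=\frac p{1-p},\qquad k=\Big\lfloor\frac{\log N}{10\log\lambda}\Big\rfloor,\qquad \eta=N^{-3}.$$
In the *prior* distribution of a block, the variables are independent and equal 1 with probability $\mu=1/\lceil N^{0.6}\rceil$. The prior of a cell is defined likewise, with $\mu=1/2$. A block or cell of size $s$ is *opened* when it receives more than $ks/16$ queries.

**LEMMA 2.2.** *Let $x$ be a block or cell of size $s$ with an $h$-bit content, drawn from its prior. Let $\omega$ be any sequence of at most $ks/16$ queries to $x$, together with their answers. Then for every $y\in\{0,1\}^h$,*
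$$\big|\,2^h\Pr\{Hx=y\mid\omega\}-1\,\big|\le\eta .$$

*Proof.* Given $\omega$, the variables are still independent. For a variable queried at most $k$ times, the likelihoods of its two values differ by a factor of at most $\lambda^k\le N^{0.1}$. Each of its values therefore has conditional probability at least $\mu N^{-0.1}$.

At most $s/16$ variables are queried more than $k$ times. So every nonempty sum of rows of $H$ involves at least $s/16$ of the other variables, and the corresponding parity of $x$ has bias at most
$$(1-2\mu N^{-0.1})^{s/16}\le\exp(-s\mu N^{-0.1}/8).$$
By Fourier inversion, the quantity in the lemma is at most $2^h$ times this bound. For a block, $h\le N^{0.1}$ and $s\mu N^{-0.1}=\Omega(N^{0.2})$. For a cell, $h=O(N^{0.4}\log N)$ and $s\mu N^{-0.1}=\Omega(N^{0.9}/\log N)$. □

The lemma also applies to the empty sequence. By Bayes' rule, for every such $\omega$ and $y$,
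$$\frac{1-\eta}{1+\eta}\le\frac{\Pr\{\omega\mid Hx=y\}}{\Pr\{\omega\}}\le\frac{1+\eta}{1-\eta}.\tag{2.1}$$
Here $\Pr\{\omega\}$ is the probability that the queries in $\omega$ receive the answers in $\omega$.

For any string $u$, define a random input $X(u)$ as follows. All blocks and cells are independent. Block $i$ is drawn from its prior conditioned on content $u_i$, and each cell is drawn from its prior conditioned on content zero. Thus $f_\Lambda(X(u))=0$.

Let $A$ be a noisy tree of depth $d$. Let $L_A(u)$ be the random set of cells that $A$ opens on $X(u)$, and put $\rho=48d/(kN)$.

**LEMMA 2.3.** *There is a $\rho$-finder whose output on every string $u$, with or without a key, is within total variation distance $N^{-2}$ of $L_A(u)$.*

*Proof.* The finder simulates $A$. It draws the cells as in $X(u)$, draws each block from its unconditioned prior, and adds the noise itself. When a query opens block $i$, the finder first reads $u_i$. It then redraws the block from the prior conditioned on the earlier answers and on content $u_i$, and uses the new block from then on. At the end it lists the opened cells.

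Blocks have size at least $N/3M$, and cells have size at least $N/3J$. So at most $\rho M$ blocks and $\rho J$ cells are opened.

Fix the coins of $A$. In both the real run and the simulation, the probability of a leaf is a product of one factor for each block and cell. The factors for cells agree. For block $i$, the simulated factor is the real one multiplied by $\Pr\{\omega\}/\Pr\{\omega\mid Hx=u_i\}$, where $\omega$ consists of the queries and answers at that block while it was unopened. By (2.1), each leaf has at least $(1-2\eta)^M$ times its real probability. The distance is therefore at most $2M\eta\le N^{-2}$. □

**LEMMA 2.4.** *If $A$ computes $f_\Lambda$ with tolerance $Q$ and $j$ is a key of $u$, then $\Pr\{j\notin L_A(u)\}\le2Q+N^{-2}$.*

*Proof.* Under its prior, a block of size $s$ has more than $2\mu s$ ones with probability at most $e^{-\mu s/3}$, by the Chernoff bound. Here $\mu s=\Omega(N^{0.3})$. By Lemma 2.2, conditioning on the content multiplies this probability by at most $2^{\ell+1}$. Hence, except with probability $\eta$, the set $S$ of block variables equal to 1 in $X(u)$ has size at most $2\mu sM\le N^{0.4}$.

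Fix such blocks, and fix all the cells except cell $j$. Let $X$ be the resulting random input. Let $X'$ be the same, except that cell $j$ is conditioned on content $(S,\pi)$, where $\pi$ is a certificate for $j$. Then $f_\Lambda(X)=0$ and $f_\Lambda(X')=1$.

By (2.1), a leaf at which cell $j$ is unopened is at least $1-4\eta$ times as likely under $X'$ as under $X$. Splitting these leaves by their output gives
$$\Pr\nolimits_X\{j\text{ unopened}\}\le\Pr\nolimits_X\{\text{output }1\}+\Pr\nolimits_{X'}\{\text{output }0\}+4\eta\le2Q+4\eta .$$
Since $5\eta\le N^{-2}$, the lemma follows. □

We now finish the proof of the theorem. At an input $X'$ as above, changing any block variable from 0 to 1 changes the value of $f_\Lambda$. There are at least $N/4$ such variables. This proves the claim about sensitivity and gives the lower bound $\Omega(N\log(1/Q))$, which suffices when $Q<1/N$.

Suppose $Q\ge1/N$, and let $A$ be optimal. Lemmas 2.3 and 2.4 give a $\rho$-finder of error at most $2Q+2N^{-2}\le2.1Q$. Since $(2.1Q)^4\le Q$ for $Q\le1/3$, we get $\rho_Q\le4\rho=192d/(kN)$. Thus $d=\Omega(\rho_QN\log N)$. □

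## 3. Error reduction.

This section determines how the depth can depend on the tolerance. Throughout, $Q\le1/3$ and $t=\log(1/Q)$.

**THEOREM 3.1.** (1) *For every profile $\varphi$ there is a function $f$ of sensitivity at least $N/4$ such that $D_{N,Q}(f)=\Theta(N\varphi(t))$ for all $Q$. The upper bound holds against a dynamic adversary.*

(2) *For every function $f$ there is a profile $\varphi$ such that $D_{N,Q}(f)+Nt=\Theta(N\varphi(t))$ for all $Q$. If $f$ has sensitivity $\Omega(N)$, the term $Nt$ may be omitted.*

*Proof.* (1) For an integer $1\le\tau\le J$, put $g(\tau)=\lfloor\varphi(\tau)/\tau\rfloor\ge1$. Then
$$\varphi(\tau)/2\le\tau g(\tau)\le\varphi(\tau)\le2J.$$

We define a lock with $M=2J$ that ignores its certificate. Each symbol holds an integer in $[1,J]$ and a residue in $\mathbb Z_J$. Let $\tau$ be the integer in the first symbol. Divide the first $\tau g(\tau)$ symbols into $\tau$ *groups* of size $g(\tau)$. The *value* of a group is the sum of its residues. Declare $j$ a key if at least half of the groups have value $j$. Malformed strings have no key.

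Let $r=\lceil t\rceil$. A finder reads $\tau$, then reads all the groups if $\tau\le r$ and $r$ independently chosen random groups otherwise. It lists their values. Its error is at most $2^{-r}\le Q$. It lists at most $r\le2\varphi(t)$ values, and the number of symbols it reads is at most
$$1+\min\{\tau,r\}\,\varphi(\tau)/\tau\le1+\varphi(r)\le3\varphi(t).$$
Hence $\rho_Q\le2\varphi(t)/J$.

For a matching bound, first let $2\le t\le J$, and take $\tau=\lfloor t\rfloor-1\ge t/3$. Consider a $\rho$-finder with $\rho<\tau g(\tau)/(4J)\le1/2$. On strings with this $\tau$, it reads fewer than $\tau/2$ groups completely, and it lists fewer than half of the elements of $\mathbb Z_J$.

Choose $j$ uniformly, and independently choose a uniform set $G$ of $\lceil\tau/2\rceil$ groups. Choose the residues uniformly subject to the groups in $G$ having value $j$ and the others having value 0. Then $j$ is a key.

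Compare this with the experiment in which $j$ and $G$ are chosen in the same way but every group has value 0. In the second experiment the run is independent of $(j,G)$. So with probability greater than $2^{-\tau}/2$, no group in $G$ is read completely and $j$ is not listed. The residues in a proper subset of a group are uniform whatever its value, so this event has the same probability in the first experiment. The error therefore exceeds $2^{-\tau-1}\ge Q$. We conclude that
$$\rho_Q\ge\frac{\tau g(\tau)}{4J}\ge\frac{\varphi(\tau)}{8J}\ge\frac{\varphi(t)}{24J}.$$

For $t<2$ we use $\rho_Q\ge\rho_{Q^2}/2$. For $t>J$ we have $\varphi(t)\le2t$, so no lower bound on $\rho_Q$ is needed. In every case Theorem 2.1 gives (1).

(2) For $t\ge\log3$ put $\psi(t)=D_{N,2^{-t}}(f)/N$. This function is nondecreasing and is $O(t+\log N)$. Taking the majority of independent runs shows that $\psi(t)=O(\psi(r)\,t/r)$ for $t\ge r\ge\log3$. For $t\ge1$ define
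$$\psi^*(t)=\inf_{r\ge\log3}\psi(r)\max\{1,t/r\},\qquad \varphi(t)=t+\min\{\psi^*(t),\log N\}.$$
Then $\psi^*$ is nondecreasing, $\psi^*(t)/t$ is nonincreasing, and $\psi^*(t)=\Theta(\psi(t))$ for $t\ge\log3$. So $\varphi$ is a profile, and $\varphi(t)=\Theta(t+\psi(t))$. If the sensitivity is $\Omega(N)$, then $\psi(t)=\Omega(t)$ by §1.1. □

**COROLLARY 3.2.** *The maximum over $f$ and $Q\le 1/3$ of $D_{N,Q}(f)/(D_{N,1/3}(f)+N\log(1/Q))$ is $\Theta(\sqrt{\log N})$.*

*Proof.* Let $\kappa=\varphi(1)$ for the profile in Theorem 3.1(2). Up to a constant factor, the ratio is at most $\min\{\kappa t,\,t+\log N\}/(\kappa+t)$. This is at most $1+\sqrt{\log N}$: use the first term of the minimum when $t\le\sqrt{\log N}$, and the second otherwise. For the lower bound, apply Theorem 3.1(1) to $\varphi(t)=\min\{t\sqrt{\log N},\,t+\log N\}$, and take $t=\sqrt{\log N}$. □

## 4. Efficient trees.

In this section $p$ is rational.

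**THEOREM 4.1.** *There are a polynomial-time computable family $f=(f_N)$ and a constant $c>0$ with the following properties.*

(1) *$D_{N,Q}(f_N)=\Theta(N\log(1/Q))$ for all $Q\le1/3$. The upper bound is attained by deterministic trees against a dynamic adversary.*

(2) *If $f$ has polynomial-time trees of tolerance $1/3$ and depth at most $cN\log N$ for all large $N$, then* BPP = PSPACE. *If it has succinct trees with these properties, then* PSPACE $\subseteq$ P/poly.

**THEOREM 4.2.** *For tolerance $1/3$ and the static adversary, the following are equivalent.*

(a) BPP = PSPACE.

(b) *Every polynomial-time computable $f$ has polynomial-time trees of depth $O(D_{N,1/3}(f))$.*

(c) *Every polynomial-time computable $f$ with $D_{N,1/3}(f)=O(N)$ has polynomial-time trees of depth $o(N\log N)$.*

*The same holds for succinct trees, with* PSPACE $\subseteq$ P/poly *in place of* (a).

We first outline the proof of Theorem 4.1. The string $u$ holds a quantified Boolean formula $\Phi$ and a table that plays the verifier in an interactive proof. A reader sends a message by choosing a table entry, and the entry supplies the verifier's reply. The table releases the key after an accepted proof that $\Phi$ is true, or that $\Phi$ is false. An unbounded reader can always give one of these proofs. Evaluating the function requires only checking that the table is correctly built, and does not require deciding $\Phi$.

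The difficulty is that the table has polynomial size, and a tree of depth $cN\log N$ can read a constant fraction of $u$. It can also rewind the verifier, or enter the table in the middle. We show that none of this lets it avoid giving a proof.

We use the following form of IP = PSPACE. Part (ii) is the usual soundness analysis of the protocol, and is called round-by-round soundness in [5].

**THEOREM 4.3** [19], [20]. *Let $\Phi$ be a closed prenex quantified Boolean formula of length at most $n$, where $n\ge3$, and let $F$ be a finite field. There is a protocol in which the prover first claims a truth value for $\Phi$. In each of at most $n^2$ rounds, the prover then sends a univariate polynomial over $F$ of degree at most $n$ and receives a challenge in $F$. The verifier decides from the transcript in time polynomial in $n$ and $\log|F|$. Moreover:*

(i) *A prover who makes the correct claim has a strategy that is accepted for all challenges.*

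(ii) *Some partial transcripts can be designated* doomed *so that a wrong claim is doomed, no doomed complete transcript is accepted, and a doomed transcript followed by any polynomial remains doomed for all but at most $n$ challenges.*

A transcript is doomed when one of the verifier's checks has failed or the value currently claimed is wrong.

*Proof of Theorem 4.1.* Let $a$ be the largest power of two not exceeding $N^{1/300}$. Let $F=GF(a^6)$, and let $\Gamma$ be a vector space over $GF(2)$ with $a^3$ elements. Let $n=\lfloor a^\delta\rfloor$ for a small rational constant $\delta>0$, and let $\Phi$ have length at most $n$.

**Walks.** Write the verifier's decision as a circuit of NAND gates on the bits of the transcript. A *walk* is a sequence $v_0,y_1,v_1,\dots,y_m,v_m$ of elements of $F$ with $v_0=0$, interpreted as follows.

- The first bit of $y_1$ is the claim.
- Each round takes $n+1$ steps. Their elements $y_i$ are the coefficients of the prover's polynomial, and the last $v_i$ of the round is the challenge.
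- After the rounds there is one step for each gate. The first two bits of its $y_i$ are the alleged inputs of that gate.

Since $\log|F|\le n$, the length $m$ is bounded by a fixed polynomial in $n$. Choose $\delta$ so that $m\le\sqrt a$.

A walk is *valid* if two conditions hold. Each alleged input must equal its source, which is either a transcript bit or the NAND of the alleged inputs of an earlier gate. Also, the NAND of the alleged inputs of the output gate must be 1. Each of these requirements says that a sum of functions of single pairs $(v_{i-1},y_i)$ vanishes modulo 2. So there are efficiently computable maps $E_i:F^2\to GF(2)^{2m+1}$ such that a walk is valid exactly when
$$\sum_{i=1}^mE_i(v_{i-1},y_i)=0.$$
A valid walk contains an accepted transcript. Conversely, by Theorem 4.3(i), one can choose each $y_i$ from the preceding part of the walk so that the walk is valid, whatever the $v_i$ turn out to be.

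**The lock.** A *table* has entries $P_i(v,y)\in F$ for $1\le i\le m$ and $v,y\in F$, and entries $K(v)\in\mathbb Z_J\cup\{\bot\}$ for $v\in F$. There are at most $W=a^{13}$ entries, each of $6\log a$ bits. Index them by distinct elements $e\in GF(W)$.

The lock has $M=W^2$ symbols of length $\ell=a^{14}$, indexed by $GF(W)^2$. Both parameters are at most $N^{0.1}$. Fix $I\subset GF(W)$ with $|I|=W/a$, and put
$$Z_e=\{(\alpha,\alpha'):\alpha e+\alpha'\in I\}.$$
Every symbol in $Z_e$ has a separate slot holding a *share* of entry $e$. The entry is defined as the bitwise sum of its shares. The first symbol also holds $\Phi$. In this way $u$ specifies a formula and a table.

A certificate for the key $j$ consists of *label* maps $\sigma_0,\dots,\sigma_m:F\to\Gamma$ and a linear map $R:GF(2)^{2m+1}\to\Gamma$. They must satisfy $\sigma_0(0)=0$,
$$\sigma_i(P_i(v,y))=\sigma_{i-1}(v)+R\,E_i(v,y)\quad\text{for all }i,v,y,\tag{4.1}$$
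and $K(v)=j$ whenever $\sigma_m(v)=0$. A certificate fits in $\ell$ bits and can be checked in time polynomial in $N$. This defines $\Lambda$, and $f_N=f_\Lambda$ is polynomial-time computable. (The random tables below show that $\Lambda$ is nonempty.)

A deterministic finder reads $\Phi$ and builds a valid walk with $v_i=P_i(v_{i-1},y_i)$. If $j$ is a key, summing (4.1) along this walk gives $\sigma_m(v_m)=0$, so $K(v_m)=j$. The finder reads at most $1+(m+1)M/a\le M/J$ symbols and lists at most one value. Hence $\rho_Q=1/J$, and Theorem 2.1 proves (1).

**Random tables.** Fix $\Phi$, and define a distribution $\mathcal U$ on pairs $(u,j)$ as follows.

- Choose $j$ and $R$ uniformly.
- For each layer $i=0,\dots,m$, choose a uniform bijection from $F$ to $\Gamma\times\{1,\dots,a^3\}$. It assigns to the *vertex* $(i,v)$ a label $\sigma_i(v)$ and a *tag*. Condition on $\sigma_0(0)=0$.
- For each entry $P_i(v,y)$, draw an independent uniform tag. The entry is the vertex of layer $i$ with that tag and the label required by (4.1).
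- Put $K(v)=j$ if $\sigma_m(v)=0$, and $K(v)=\bot$ otherwise.
- Choose the shares of each entry uniformly subject to their sum, and set unused bits to zero.

Under $\mathcal U$, the value $j$ is always a key of $u$.

Let $E^+$ be the system $E$ with one more equation, which says that the claim is "true". Define $\mathcal U^+$ in the same way from $E^+$, with the domain of $R$ enlarged by one coordinate. Under $\mathcal U^+$, the value $j$ need not be a key.

**LEMMA 4.4.** *Under either distribution, an algorithm that reads at most $M/2$ symbols can be simulated exactly by one that knows $\Phi$ and queries at most $2a$ table entries.*

*Proof.* Answer each request for a share of entry $e$ with a fresh random string, unless the symbol is the last unread one in $Z_e$. In that case query the entry and return the share that gives the correct sum.

Suppose $r\ge1$ entries are queried. Their sets $Z_e$ all lie among the symbols read. For a uniformly random symbol, membership in these sets consists of pairwise independent events of probability $1/a$. By Chebyshev's inequality, the fraction of symbols in none of them is at most $a/r$. This fraction is at least $1/2$, so $r\le2a$. □

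Now consider an algorithm that queries at most $T=2a$ distinct entries and outputs a list. A vertex is *known* if it is the *start* $(0,0)$ or has occurred as the argument or the answer of a query. A vertex other than the start that first occurs as an argument is a *root*.

In the *ideal experiment* for $E$, the value $j$ is uniform, and each query to some $P_i$ receives an independent uniform answer. If that answer is an already known vertex, the experiment stops with an empty list. Until then, the known vertices form a forest, and each descendant of the start determines an initial segment of a walk. A query $K(v)$ receives $j$ if $(m,v)$ descends from the start by a valid walk, and receives $\bot$ otherwise. The ideal experiment for $E^+$ is the same, with validity defined by $E^+$.

**LEMMA 4.5.** *The joint distribution of $j$ and the list under $\mathcal U$ is within total variation distance $O(1/a)$ of that in the ideal experiment for $E$. The same holds for $\mathcal U^+$ and $E^+$.*

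*Proof.* Reveal the real table only as it is queried. A new root receives a uniform (label, tag) pair among those unused in its layer. For a query to $P_i$, compute the required label and draw a tag. If the resulting pair is unused, the answer is a uniform unknown vertex of layer $i$.

Attach labels to the ideal experiment as well. Choose $R$ uniformly, give the start label 0, give the roots independent uniform labels, and label the other known vertices by (4.1). These choices have no effect on the ideal answers.

Couple the two experiments query by query, with the same $j$ and $R$. Each layer has at most $T+1$ known vertices. At a given query, the coupling can fail in three ways:

- The labels of a new root differ. This has probability at most $(T+1)/a^6$.
- The real (label, tag) pair of the answer is already in use. This has probability at most $(T+1)/a^3$.
- The ideal answer is already known. This has probability at most $(T+1)/a^6$.

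If none of these occurs, the answers to $P$-queries and the labels can be kept equal.

The end of a valid walk has label 0. So the only remaining discrepancy is a $K$-query at a vertex that has label 0 but is not the end of a valid walk. Fix the ideal queries and answers, and take a queried vertex of layer $m$ that is not the end of a valid walk. If it descends from a root, its label is uniform because the root's label is. If it descends from the start, its label is the image of a fixed nonzero vector under $R$, and is again uniform. This discrepancy therefore has probability at most $T/a^3$.

The total is $O(T^2/a^3)=O(1/a)$. □

**LEMMA 4.6.** *In either ideal experiment, the probability that the forest ever contains a walk from the start that is valid for $E$ and makes the wrong claim is at most $Tn/a^6$.*

*Proof.* The transcript of such a walk is doomed at the beginning and is not doomed at the end. So some query to a $P_i$ returned a challenge that turned a doomed transcript into one that is not doomed. When that query was made, the forest and the query had already fixed both the earlier transcript and the prover's polynomial. By Theorem 4.3(ii), each query does this with probability at most $n/|F|$. □

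**The reduction.** Choose $c$ so that $d\le cN\log N$ implies $48d/(kN)\le1/10$. Let $A$ compute $f_N$ with tolerance $1/3$ and depth at most $cN\log N$. Given $\Phi$, perform the following test:

> Draw $(u,j)$ from $\mathcal U^+$. Run $A$ on $X(u)$ with simulated noise. Accept if $A$ opens cell $j$.

Lemmas 2.3, 2.4 and 4.4 turn $A$ into a single algorithm that queries at most $T$ entries and lists at most $J/10$ values. By Lemma 4.5, the test accepts with the probability that this algorithm lists $j$ in the ideal experiment for $E^+$, up to $o(1)$.

Suppose $\Phi$ is true. Under $\mathcal U$ the value $j$ is a key, so by Lemma 2.4 the algorithm lists it with probability at least $1/3-o(1)$. The same then holds in the ideal experiment for $E$. The two ideal experiments coincide until a valid walk claiming "false" appears, and by Lemma 4.6 this has probability $o(1)$. So the test accepts with probability at least $1/3-o(1)$.

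Suppose $\Phi$ is false. Every walk that is valid for $E^+$ now makes the wrong claim. By Lemma 4.6, the ideal experiment for $E^+$ is within $o(1)$ of the experiment in which every $K$-query receives $\bot$. There the list is independent of $j$. So the test accepts with probability at most $1/10+o(1)$.

It remains to check that the test is efficient. The distribution $\mathcal U^+$ can be sampled in time polynomial in $N$ without knowing the value of $\Phi$. The cells of $X(u)$ are sampled by Gaussian elimination.

The content of a block depends only on $q^2\le16N^{0.2}$ parities, one for each set of repeated columns of $H$. Each set has $\Omega(N^{0.7})$ variables. Under the prior, these parities are therefore independent and have bias $\exp(-\Omega(N^{0.1}))$. Conditioned on the content, they are within distance $\exp(-\Omega(N^{0.1}))$ of a uniform solution of a linear system. Sample such a solution, then sample each set of variables given its parity by rejection, and draw the padding variables from the prior. All of this, and the noise, can be simulated with fair coins in polynomial time with total error $o(1)$.

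Given any formula, we can choose $N$ polynomial in its length so that the length is at most $n$. A constant number of repetitions of the test then decides the formula with bounded error. Truth of quantified Boolean formulas is PSPACE-complete. So polynomial-time trees give PSPACE = BPP, and succinct trees give PSPACE $\subseteq$ BPP/poly = P/poly. □

*Proof of Theorem 4.2.* Clearly (b) implies (c), and (c) implies (a) by Theorem 4.1. To show that (a) implies (b), we construct nearly optimal trees in polynomial space by multiplicative weights [10].

Fix a depth $d$. For a deterministic noisy tree $B$, let $\mathrm{err}(B,x)$ be its error probability on $x$. Put $w_1(x)=1$ for all $x$. For $i=1,\dots,10N$, let $B_i$ be a deterministic tree of depth $d$ minimizing $\sum_xw_i(x)\,\mathrm{err}(B_i,x)$, and put
$$w_{i+1}(x)=w_i(x)\big(1+\mathrm{err}(B_i,x)\big).$$

If $d\ge D_{N,1/10}(f)$, then by averaging over the coins of an optimal tree, each step multiplies the total weight by at most $1.1$. Since $2^z\le1+z$ on $[0,1]$, every $x$ then satisfies
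$$2^{\sum_i\mathrm{err}(B_i,x)}\le w_{10N+1}(x)\le2^N(1.1)^{10N}.$$
So a uniformly chosen $B_i$ errs on $x$ with probability at most $0.1+\log1.1<1/4$. Let $d^*$ be the least $d$ for which this mixture has tolerance $1/4$. Then $d^*\le D_{N,1/10}(f)=O(D_{N,1/3}(f))$.

Given access to $w_i$, the action of $B_i$ after any history is found in polynomial space by backward induction. At depth $d$, choose the output with the smaller weighted error. At a smaller depth, choose the variable that minimizes the sum of the weighted errors of the two continuations. Break ties by the least index.

The number $w_i(x)$ is in turn computed in polynomial space from the actions of $B_1,\dots,B_{i-1}$. These calls nest to depth $O(N)$, and all numbers involved are rationals of polynomial length. Hence $d^*$ and the actions of all the $B_i$ are computable in polynomial space.

If BPP = PSPACE, they are computable in probabilistic polynomial time with negligible error, which proves (b). If PSPACE $\subseteq$ P/poly, they have polynomial-size circuits, which proves the succinct version. □

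## 5. Extensions and open problems.

The reduction in §4 runs the given tree a constant number of times, at one input length polynomial in the length of the formula. It therefore applies to larger time bounds as well. If quantified Boolean formulas of length $n$ cannot be decided in probabilistic time $O(2^{n^\epsilon})$ for some $\epsilon>0$, then for some $\epsilon'>0$, trees of depth $cN\log N$ for the function of Theorem 4.1 cannot be run in time $O(2^{N^{\epsilon'}})$.

Theorem 4.1 holds for both adversaries. Our polynomial-space construction of nearly optimal trees uses the static one, and we have not proved the analogue of Theorem 4.2 for a dynamic adversary.

Our functions are constructed for the purpose. It would be interesting to know whether either phenomenon occurs for monotone functions, or for graph properties.
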